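\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Closed measures, critical measures, and dilute limits of hard spheres on tori of dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A motion of $N$ hard spheres of diameter $\eps$ on the flat torus $\T^d$ induces a closed measure on $\T^d\times\R^d\times[0,T]$. For $d\geq3$ and $N\eps^d\to0$, we study the limits of these measures, taken weakly and with convergence of the energy, when arbitrary initial data are allowed.

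If $N\eps\to0$, the limits are exactly the closed measures of constant energy that are critical for the kinetic action under velocity-independent horizontal variations. If $N\eps\to\infty$, as in the Boltzmann--Grad scaling, they are exactly the closed measures with constant total momentum and energy. In that case not even the local conservation of momentum survives.

In all these dilute scalings, the critical measures of constant energy are the limits of the motions whose impulse per sphere is $o(1/\eps)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\T^d=\R^d/\Z^d$, let $I=[0,T]$, and consider the Lagrangian $L=\frac12|v|^2$. Denote by $\mathscr P$ the set of measures $\mu=\mu_t\,dt$ on $\T^d\times\R^d\times I$ such that the $\mu_t$ are probability measures and the action $A(\mu)=\int L\,d\mu$ is finite. We write $\mu^N\to\mu$ if $\mu^N$ converges weakly to $\mu$ and $A(\mu^N)\to A(\mu)$. We abbreviate $D=\partial_t+v\cdot\partial_x$.

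\begin{defn}
A measure $\mu\in\mathscr P$ is \emph{closed} if $\int D\phi\,d\mu=0$ for all $\phi\in C_c^\infty(\T^d\times(0,T))$. A closed measure is \emph{critical} if
\begin{equation}\label{eq:critical}
 \int v\cdot DX\,d\mu=0\qquad\text{for all }X\in C_c^\infty(\T^d\times(0,T);\R^d).
\end{equation}
Let $\mathscr H_0$ be the set of closed measures for which $\int v\,d\mu_t$ and $\int|v|^2d\mu_t$ are constant for almost every $t$. Let $\mathscr C$ be the set of critical measures in $\mathscr H_0$.
\end{defn}

Closed measures are the usual relaxation of curves in the calculus of variations \cite{mane,bernard}. The integral in \eqref{eq:critical} is the derivative of the action when $\mu$ is carried along the flow of $X$. These deformations are the \emph{velocity-independent horizontal variations} of R\'ios-Zertuche \cite{rz}.

For a single curve, \eqref{eq:critical} is the Euler--Lagrange equation. For a measure, it does not imply invariance under the Euler--Lagrange flow. This is shown in \cite[\S3.6]{rz}, following an idea of Abbondandolo, and it is why that paper needs a larger class of variations to characterize invariance. It leaves one wondering whether the critical measures, or the closed ones, describe any mechanical system. We show that both classes do, and that the system is a gas of elastic spheres.

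\begin{defn}\label{def:motion}
A \emph{motion} of $N$ spheres of diameter $\eps$ consists of continuous, piecewise affine curves $x_1,\dots,x_N$ in $\T^d$ with $|x_i-x_j|\geq\eps$ for $i\neq j$. We require that there be finitely many \emph{contacts} $|x_i(t)-x_j(t)|=\eps$, that no sphere be in two contacts at once, and that the velocities change only at contacts, according to
\[
 v_i^+=v_i^-+\lambda\omega,\quad v_j^+=v_j^--\lambda\omega,\quad
 \omega=\frac{x_i-x_j}{\eps},\quad \lambda=(v_j^--v_i^-)\cdot\omega>0.
\]
The \emph{measure} and the \emph{impulse} of a motion on $I$ are
\[
 \mu^N=\frac1N\sum_i\delta_{(x_i(t),v_i(t))}\,dt,\qquad
 J_N=\frac1N\sum_{\text{contacts}}\lambda .
\]
\end{defn}

\begin{thm}\label{thm:main}
Let $d\geq3$, and let $\eps_N>0$ satisfy $N\eps_N^d\to0$. Let $\mathscr L$ be the set of $\mu\in\mathscr P$ for which there are motions of $N$ spheres of diameter $\eps_N$, one for each large $N$, with $\mu^N\to\mu$.
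\begin{enumerate}
 \item If $N\eps_N\to0$, then $\mathscr L=\mathscr C$.
 \item If $N\eps_N\to\infty$, then $\mathscr L=\mathscr H_0$.
\end{enumerate}
\end{thm}

The second item covers the Boltzmann--Grad scaling $N\eps^{d-1}=1$ and all denser scalings with vanishing volume fraction. The quantity that separates the two classes is $\eps J_N$, which measures the momentum carried across the spheres during collisions.

\begin{thm}\label{thm:impulse}
Let $d\geq3$ and $N\eps_N^d\to0$. A measure $\mu\in\mathscr P$ is a limit of motions with $\eps_NJ_N\to0$ if, and only if, $\mu\in\mathscr C$. In that case, given any sequence $a_N\to\infty$, one can have $J_N\leq a_N$ for large $N$.
\end{thm}

In both theorems, if $t\mapsto\mu_t$ is weakly continuous on $I$, the motions can be chosen so that $\mu^N_t\to\mu_t$ weakly, uniformly in $t$. Section \ref{sec:examples} gives examples. Among them are all the weak solutions of the Euler equations of a monatomic gas that have unit mass and constant finite energy.

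Most of what is known about these limits concerns random initial data. For nearly independent spheres in the Boltzmann--Grad scaling, the limit solves the Boltzmann equation. Lanford \cite{lanford} proved this for short times. Deng, Hani and Ma \cite{dhm1,dhm2} proved it for as long as the solution is regular, and obtained smooth Euler flows when $N\eps^{d-1}$ grows very slowly. The large deviation lower bound of Bodineau, Gallagher, Saint-Raymond and Simonella \cite{bgss} shows that certain other regular paths occur, for short times.

On the deterministic side, Dostoglou and Xue \cite{dx} obtained particular non-unique Euler flows as limits of Hamiltonian dynamics. Serre \cite{serre} identified the collisional stress of a motion and proved $J_N=O(N)$ in $\R^d$, for bounded energy per sphere. To our knowledge, these are the closest published results, and none determines the set of all limits.

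Section \ref{sec:limits} proves the necessary conditions and reduces the converse to measures with finitely many velocities. Section \ref{sec:lattice} approximates these by lattice gases in which a few fast particles may jump forward. In Section \ref{sec:spheres}, each lattice particle becomes a small crystal of spheres, and each jump is performed by long Newton's cradles. These cradles would outweigh a single gas of crystals. The main point is to arrange the gas so that very many of its time translates can coexist and share the same cradles.

Lattice gases go back to \cite{hpp}, and the use of exactly placed balls to simulate a discrete process to Fredkin and Toffoli \cite{ft}. The displacement caused by a head-on collision is classical for hard rods \cite{bds}, and serves as a device in \cite{dhhl}. Control by auxiliary particles appears in \cite{ej}.

\begin{rmk}
The hypothesis $N\eps^d\to0$ cannot be dropped: without it, the spatial marginals of every limit have bounded density. We do not treat $d=2$, and we do not determine $\mathscr L$ when $N\eps$ has a finite positive limit. Our initial data are very special, and we make no claim about their probability.
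\end{rmk}

\section{Limits of motions}\label{sec:limits}

\subsection{Setting}

Convergence in $\mathscr P$ is metrizable, and it implies convergence of the integrals of continuous functions of at most quadratic growth in $v$. We denote by $\mathbf d$ the bounded-Lipschitz distance between probability measures on $\T^d\times\R^d$, and we write $\eps$ for $\eps_N$.

A \emph{weak motion} is defined as in Definition \ref{def:motion}, except that grazing contacts, with $\lambda=0$, are allowed.

\begin{lem}\label{lem:perturb}
A weak motion on a compact interval, without contacts at the endpoints, is a limit of motions with the same $N$ and $\eps$. The positions converge uniformly, the impulses converge, and the velocity of each sphere converges uniformly away from the times at which it jumps.
\end{lem}
\begin{proof}
Around each contact time there is a short interval during which, for all nearby data, only the pairs in contact at that time can touch. These pairs are disjoint. The relative motion of such a pair is a straight line, with nonzero velocity, reflected at most once off a ball. Put $\lambda=0$ if the line misses the ball. Then $\lambda$ and the outgoing state depend continuously on the incoming state, also at a grazing one. By induction on the contact times, all nearby initial data produce nearby weak motions. Almost all of these are motions, by Theorem \ref{thm:alexander}.
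\end{proof}

\subsection{Necessary conditions}

\begin{prop}\label{prop:necessary}
If $\mu^N\to\mu$, then $\mu\in\mathscr H_0$. If also $\eps J_N\to0$, then $\mu\in\mathscr C$. The condition $\eps J_N\to0$ is automatic if $N\eps\to0$.
\end{prop}
\begin{proof}
Each $\mu^N$ is in $\mathscr H_0$, and the conditions that define $\mathscr H_0$ pass to the limit. Differentiating $\sum_iv_i\cdot X(x_i,t)$ along a motion gives
\[
 \Big|\int v\cdot DX\,d\mu^N\Big|
 =\frac1N\Big|\sum_{\text{contacts}}\lambda\,\omega\cdot\big(X(x_i,t)-X(x_j,t)\big)\Big|
 \leq\|\partial_xX\|_\infty\,\eps J_N .
\]
This proves the second statement.

For the third we use an interaction functional of Morawetz type; compare \cite{ckstt}. Let $\beta\colon\T^d\to\R$ be even, smooth away from $0$, and equal to $|x|$ near $0$. Its Hessian is bounded below by $-C$ in the sense of distributions. Put $\Phi(t)=\sum_{i<j}\beta(x_i-x_j)$ and $e=\frac1N\sum_i|v_i|^2$. Then $|\Phi'|\leq CN^2\sqrt e$, and $\Phi''\geq-CN^2e$ between contacts. A contact of $i$ and $j$ increases $\Phi'$ by
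\[
 2\lambda+\lambda\sum_{k\neq i,j}\omega\cdot\big(\nabla\beta(x_i-x_k)-\nabla\beta(x_j-x_k)\big)
 \geq\lambda(2-CN\eps).
\]
Once $CN\eps\leq1$, we get $J_N\leq C'N(\sqrt e+Te)$. The energies $e$ are bounded, so $\eps J_N\to0$.
\end{proof}

\subsection{Characterization}

Put $\Lambda=(\Z+\frac12)^d$ and $\mathcal N=\{\pm\frac12,\pm\frac32\}^d$. No nonzero polynomial of degree at most $3$ vanishes on $\mathcal N$.

\begin{defn}
A measure $\mu\in\mathscr P$ is \emph{simple} if, for some integer $K\geq1$, it is a finite sum $\sum_vf_v(x,t)\,dx\,\delta_v\,dt$ over $v\in K^{-1}\Lambda$ with the following properties. The $f_v\geq0$ are smooth, they are trigonometric polynomials of bounded degree in $x$, and
\begin{equation}\label{eq:simple}
 \sum_v(1,v,|v|^2)\,Df_v=(0,F,0),\qquad\int_{\T^d}F\,dx=0 .
\end{equation}
\end{defn}

\begin{lem}\label{lem:density}
Every $\mu\in\mathscr H_0$ is a limit of simple measures, which can be taken with $F=0$ if $\mu\in\mathscr C$. If $t\mapsto\mu_t$ is weakly continuous, the convergence also holds for $\mathbf d$, uniformly in $t$.
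\end{lem}
\begin{proof}
Take a small $a>0$ and a probability density $\chi\in C_c^\infty(0,1)$. Replace $\mu_t$ by $\int\chi(s)\mu_{(1-a)t+aTs}\,ds$, multiply all velocities by $1-a$, and convolve in $x$ with a Fej\'er kernel. This preserves $\mathscr H_0$ and $\mathscr C$. It changes $\mu$ as little as we wish, uniformly in $t$ in the continuous case. The remaining approximations are always uniform in $t$.

We now have $\mu=f(x,t,dv)\,dx\,dt$, where $f$ is smooth in $t$ and a trigonometric polynomial in $x$. Moreover, all the $f(x,t,\cdot)$ are bounded by one finite measure with finite second moment. The function
\[
 F=\partial_t\int v\,f+\divergence\int v\otimes v\,f
\]
has zero spatial mean, and it vanishes if $\mu\in\mathscr C$. Since the energy is constant, $\partial_t\int|v|^2f=-\divergence H$ for a vector field $H$ of the same regularity.

Push $f$ forward by a map $\pi_K$ from $\R^d$ to a finite subset of $K^{-1}\Lambda$, where $K$ is odd, $\pi_K(v)\to v$, and $|\pi_K(v)|\leq|v|+\sqrt d$. By dominated convergence, the velocity moments of degree at most $2$ change by a uniform $o(1)$ as $K\to\infty$. A signed measure on $\mathcal N\subset K^{-1}\Lambda$ can be given any moments of degree at most $3$, and can be chosen linearly in them. So we can restore the moments of degree at most $2$ by adding one of size $o(1)$.

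Now fix $K$ and let $k$ be a large odd integer. Add a signed measure on $k\mathcal N$, with vanishing moments of degree at most $2$, that makes the moment of $v|v|^2$ equal to $H$. Its size is $O(k^{-3})$. At this point \eqref{eq:simple} holds. Finally, restore positivity by adding constants of sizes $o(1)$ and $O(k^{-3})$ on $\mathcal N$ and $k\mathcal N$, and normalize the mass. This preserves the form of \eqref{eq:simple}, and it changes the energy by $o(1)+O(1/k)$.
\end{proof}

The following is proved in Sections \ref{sec:lattice} and \ref{sec:spheres}.

\begin{prop}\label{prop:main}
Let $d\geq3$ and $N\eps^d\to0$. Let $\mu$ be simple, and assume that $F=0$ or $N\eps\to\infty$. For every $\eta>0$ and all large $N$, there is a motion with
\[
 \sup_{t\in I}\mathbf d(\mu^N_t,\mu_t)+|A(\mu^N)-A(\mu)|\leq\eta .
\]
If $F=0$, these motions can be chosen with $J_N$ bounded independently of $N$.
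\end{prop}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:impulse}]
Necessity is Proposition \ref{prop:necessary}. Conversely, let simple measures $\mu^{(k)}$ converge to $\mu$ as in Lemma \ref{lem:density}. Apply Proposition \ref{prop:main} to $\mu^{(k)}$ with $\eta=1/k$, and let $k=k(N)$ tend to infinity slowly enough. If $\mu\in\mathscr C$, slow growth also gives $J_N\leq\min(a_N,\eps^{-1/2})$. The statement about uniform convergence follows in the same way.
\end{proof}

\subsection{Examples}\label{sec:examples}

In these examples, $d\geq3$ and $N\eps^d\to0$.

\begin{example}
Let $\rho\geq0$, $u$ and $\Theta\geq0$ solve
\[
 \partial_t\rho+\divergence(\rho u)=0,\qquad
 \partial_t(\rho u)+\divergence(\rho u\otimes u)+\nabla(\rho\Theta)=0
\]
in the sense of distributions. Assume that $\int\rho\,dx=1$ and that $\int\rho(|u|^2+d\Theta)\,dx$ is finite and constant. The local Maxwellian with density $\rho$, mean $u$ and temperature $\Theta$ belongs to $\mathscr C$, so it is a limit of motions. No entropy condition is needed. Thus Newton's laws alone do not rule out solutions built by convex integration, in the manner of \cite{fkkm}.
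\end{example}

\begin{example}
Let $\nu_t$ be any measurable family of probability measures on $\R^d$ with constant mean and constant finite energy. Then $dx\,\nu_t\,dt\in\mathscr C$. This measure is invariant under the Euler--Lagrange flow only if $\nu_t$ is constant. In particular, the gas can start in equilibrium, leave it along any such family, and return.
\end{example}

\begin{example}
Let $\gamma\colon I\to\T^d$ be any $C^2$ curve of constant speed, and let
\[
 \mu_t=\tfrac12\big(\delta_{(\gamma(t),\gamma'(t))}+\delta_{(-\gamma(t),-\gamma'(t))}\big).
\]
Then $\mu\in\mathscr H_0$. It is not critical if $\gamma''\neq0$ at a time when $\gamma\neq-\gamma$. So when $N\eps\to\infty$, almost all of the gas can travel in two clumps along $\gamma$ and $-\gamma$, although no force acts between them.
\end{example}

\section{Lattice gases}\label{sec:lattice}

Fix a simple measure $\mu$. After changing the unit of time, we may assume that $K=1$. From now on, $C$ denotes constants that depend only on $\mu$, $d$ and $T$.

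\subsection{Jumps and collisions}

\begin{lem}\label{lem:rates}
There are $\ell>0$, with $1/\ell\in\Z$ and $\ell|n|<\frac1{10}$ on $\mathcal N$, and smooth functions $g_n(x,t)\geq0$, such that
\[
 \sum_{n\in\mathcal N}(1,n,|n|^2)\big(g_n(x-\ell n,t)-g_n(x,t)\big)=(0,F,0).
\]
If $F=0$, we may take $g_n=0$.
\end{lem}
\begin{proof}
Take $\ell$ so small that also $\ell|\xi\cdot n|<1$ for all $n\in\mathcal N$ and all the frequencies $\xi$ of $F$. These frequencies are nonzero. The multiplier $e^{-2\pi i\ell\xi\cdot n}-1$ vanishes only if $\xi\cdot n=0$. The vectors $(1,n,|n|^2)$ with $\xi\cdot n\neq0$ span $\R^{d+2}$, since otherwise a nonzero polynomial $(\xi\cdot n)(a+b\cdot n+c|n|^2)$ would vanish on $\mathcal N$. So we can solve the equation one frequency at a time. Take real parts and add large constants.
\end{proof}

Let $V$ be a large odd integer, and write $o_V(1)$ for quantities that tend to $0$ as $V\to\infty$. Set
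\[
 \mathcal V=\Lambda\cap[-\tfrac32V,\tfrac32V]^d,\qquad \theta=4V^{-3/2}.
\]
An \emph{elementary collision} is a change of velocities
\begin{equation}\label{eq:elementary}
 (v_1,v_2)=(v,\,v+p+q)\longmapsto(v_3,v_4)=(v+p,\,v+q)
\end{equation}
within $\mathcal V$, where $(p,q)$ is $(\pm e_i,\pm e_j)$ or $(\pm(e_i+e_j),\pm(e_i-e_j))$, with $i\neq j$ and independent signs. Its reverse is also elementary. To an elementary collision $\alpha$ we associate $\Delta_\alpha=\delta_{v_3}+\delta_{v_4}-\delta_{v_1}-\delta_{v_2}\in\R^{\mathcal V}$. The next lemma says that this discrete velocity model has no spurious invariants, in the sense of \cite{bc}.

\begin{lem}\label{lem:normal}
The $\Delta_\alpha$ span the orthogonal complement in $\R^{\mathcal V}$ of the functions $a+b\cdot v+c|v|^2$.
\end{lem}
\begin{proof}
These functions are orthogonal to every $\Delta_\alpha$. Conversely, let $\psi$ be orthogonal to every $\Delta_\alpha$. The collisions of the first kind show that its mixed second differences vanish, so $\psi$ is a sum of functions of one coordinate each. Those of the second kind show that the second differences of any two of these functions agree, at arbitrary arguments. Hence they all equal the same constant.
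\end{proof}

\subsection{Approximation}

Let $0<\tau\leq V^{-2}$ with $\ell/\tau\in\Z$. The \emph{sites} are the points of $\frac\tau2\Z^d/\Z^d$.

\begin{defn}
A \emph{lattice gas} consists of finitely many point particles, defined for all real times, which have velocities in $\mathcal V$ and lie on sites at the times in $\tau\Z$. They may pass through each other. They move freely except at finitely many \emph{events}, which happen at times in $\tau\Z\cap(0,T]$. A particle takes part in at most one event at a time. There are two kinds of events:
\begin{itemize}
 \item Two particles on the same site undergo an elementary collision.
 \item A particle of velocity $Vn$, $n\in\mathcal N$, that has had no event during the preceding time $\theta$, \emph{jumps} from $x$ to $x+\ell n$.
\end{itemize}
The gas is \emph{graded} if each particle has a grade in $\Z^{\mathcal N}$, colliding particles have equal grades, and a grade changes only at a jump by $\ell n$, which raises its $n$-th entry by $1$.
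\end{defn}

The grades will compensate for the fact that $\ell|n|$ need not be a multiple of $\eps$.

\begin{lem}\label{lem:gas}
For large $V$, and $\tau$ small depending on $V$, there is a graded lattice gas, with $P$ particles say, such that:
\begin{enumerate}
 \item for $t\in I$ and $0\leq s\leq V^{-1/4}$, its empirical measure at time $t-s$ is within $o_V(1)$ of $\mu_t$, both for $\mathbf d$ and in energy;
 \item there are at most $CP/V$ jumps, and none if $F=0$;
 \item at most $P/V$ particles collide at any one time.
\end{enumerate}
\end{lem}
\begin{proof}
For $v\in\mathcal V$ put $\tilde f_v=f_v+V^{-d-3}+V^{-9/4}\mathbf 1_{V\mathcal N}(v)$. The added mass and energy are $O(V^{-1/4})$. By \eqref{eq:simple} and Lemmas \ref{lem:rates} and \ref{lem:normal},
\begin{equation}\label{eq:kinetic}
 D\tilde f_v=\sum_\alpha r_\alpha(x,t)\Delta_\alpha(v)
 +\frac1V\sum_{n\in\mathcal N}\big(g_n(x-\ell n,t)-g_n(x,t)\big)\delta_{Vn}(v)
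\end{equation}
for some bounded functions $r_\alpha$. They can be taken nonnegative because collisions can be reversed.

At time $0$, put $\lfloor\tau^{-2}\tilde f_v(x,0)\rfloor$ particles of velocity $v$ on each site $x$. At each site $x$ and each time $t\in\tau\Z\cap(0,T]$, perform $\lfloor r_\alpha(x,t)/\tau\rfloor$ collisions of type $\alpha$ and $\lfloor g_n(x,t)/(V\tau)\rfloor$ jumps by $\ell n$. The particles that will jump at time $t$ are reserved right after the last lattice time preceding $t-\theta$, or at time $0$ if that is later. They are left alone until they jump.

Suppose that this has been possible up to some step. Multiply the occupation numbers by $\tau^2$. By \eqref{eq:kinetic}, their difference from $\tilde f_v$ grows by $O(\tau^2)$ per step along each free trajectory, so it is $O(\tau)$. Here the constants depend on $V$. In the same normalization, the next step needs $O(\tau)$ particles. The reserved particles, which have velocities in $V\mathcal N$, number at most $C\theta/V\ll V^{-9/4}$. So the next step is possible if $\tau$ is small.

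The three properties follow. In the first, for $t-s<0$, we use that all but a fraction $o_V(1)$ of the particles start with speed at most $C$.

To obtain grades, replace each particle by $B^{|\mathcal N|}$ copies, one with each initial grade in the box $\{1,\dots,B\}^{\mathcal N}$. The copies follow the original. At a collision, pair the copies of the two particles that have equal grades. An unpaired copy moves freely from then on. By induction, after $k$ steps, every grade at sup-distance more than $k$ from the complement of the box is held by a copy that still follows the original. Hence the fraction of copies that ever stray tends to $0$ as $B\to\infty$, and the three properties persist.
\end{proof}

\section{Realization by hard spheres}\label{sec:spheres}

Fix a lattice gas as in Lemma \ref{lem:gas}, and a compact interval $I'\supset[-1,T+1]$ with endpoints in $\tau\Z$. We will use an integer $m$ and a length $h$, depending on $N$, such that
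\begin{equation}\label{eq:scales}
 m\to\infty,\qquad mh\to0,\qquad \eps/h\to0,\qquad \tau/(2h)\in\Z .
\end{equation}
They are chosen in Section \ref{sec:superposition}. The symbols $o(1)$ and $O(\cdot)$ now refer to $N\to\infty$. We write $\langle u,u'\rangle$ for the linear span of two vectors.

\subsection{Packets}

A \emph{road} is a closed geodesic $x+\R v$, where $x$ is a site and $v\in\mathcal V$. There are finitely many roads. Let $Q=[0,1)^d$.

\begin{defn}
A \emph{packet} has a \emph{center} $r(t)=x+tv$, with $x$ a site and $v\in\mathcal V$, an \emph{offset} $c\in\R^d$, and a \emph{shape} $E\subseteq Q$. It consists of the spheres at
\[
 r(t)+\eps c+ha,\qquad a\in\Z^d\cap mE .
\]
\end{defn}

Centers, offsets and shapes will not depend on $N$. The spheres of a packet stay within $o(1)$ of its center, and they always lie in $\eps c+h\Z^d+\R v$.

Let $\Pi$ be a rational subspace of $\R^d$. We call $c$ and $c'$ \emph{separated modulo} $\Pi$ if $\dist(c-c',\Pi)>1$. The projection of $\Z^d$ to $\Pi^\perp$ is discrete and $\eps/h\to0$, so separation implies, for large $N$,
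\begin{equation}\label{eq:separation}
 \dist(\eps c+h\Z^d+\Pi,\ \eps c'+h\Z^d+\Pi)>\eps .
\end{equation}

\subsubsection{Shifting a packet}

Let $\omega$ be a unit vector of rational direction, that is, a multiple of an integer vector. Let $w>0$. In the frame of a packet, group its spheres into rows parallel to $\omega$. The distance between distinct rows is at least a constant times $h$.

Send one extra sphere along each row with velocity $-w\omega$, timed to arrive at time $t_0+O(mh)$. By Lemma \ref{lem:rods}, each sphere of the row is replaced by one displaced by $\eps\omega$, and one sphere leaves with velocity $-w\omega$. So the offset changes from $c$ to $c+\omega$, in a time $O(mh)$.

We call this a \emph{shift} by $\omega$, and we call the spheres of relative velocity $-w\omega$ its \emph{runners}. There are $O(m^{d-1})$ runners. Throughout $I'$ they stay within $o(1)$ of the \emph{path}
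\[
 \Gamma(t)=r(t)-w(t-t_0)\omega,
\]
and they lie in $\eps c+h\Z^d+\langle v,\omega\rangle$.

\subsubsection{Colliding two packets}

For an elementary collision \eqref{eq:elementary}, put
\[
 \hat p=p/|p|,\qquad\sigma(a)=2\,q\cdot a/|q|^2,\qquad U_ia=a-\sigma(a)(v_i-v_1).
\]
The form $\sigma$ is integer-valued on $\Z^d$, with $\sigma(p)=0$ and $\sigma(q)=2$. So $U_1$ is the identity, $U_2$ and $U_4$ are integral involutions, and $U_3^{-1}a=a+\sigma(a)p$. By inspection, the rows of the matrices $U_i^{-1}$ belong to
\[
 \mathcal Z=\{\zeta\in\Z^d:\ |\zeta_1|+\dots+|\zeta_d|\in\{1,3\}\}.
\]
Hence, for each integer $b\geq1$, the \emph{tiles} $T_i(z)=(z+U_iQ)/b$, $z\in\Z^d$, are the cells of a grid of hyperplanes with normals in $\mathcal Z$. Observe that
\begin{equation}\label{eq:odd}
 2|\zeta\cdot v|\text{ is an odd integer, at most }9V,\qquad\text{for }\zeta\in\mathcal Z,\ v\in\mathcal V .
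\end{equation}

\begin{lem}\label{lem:collision}
Let $b$ divide $m$, and let $\eps<h/10$. Consider two packets whose centers meet at time $t_0$, with velocities $v_1,v_2$, offsets $c+\hat p,\,c$, and shapes $T_1(z),T_2(z)$. They generate a weak motion in which each sphere changes velocity once, at a time $t_0+O(mh)$. They turn into packets with velocities $v_3,v_4$, offsets $c+\hat p,\,c$, and shapes $T_3(z),T_4(z)$.
\end{lem}
\begin{proof}
Use the frame moving with $v_1$, take $t_0=0$, and translate so that the meeting point, $c$ and $z$ are $0$. For $a\in\Z^d\cap(m/b)Q$, put $t_a=h\sigma(a)$ and
\[
 X_a(t)=\eps\hat p+ha+(t-t_a)_+\,p,\qquad
 Y_a(t)=ha+(t-t_a)q-(t_a-t)_+\,p .
\]
Before $t_a$ these are spheres of the two incoming packets, and afterwards of the two outgoing ones. At time $t_a$ they collide according to Definition \ref{def:motion}. It remains to examine the other contacts.

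We have $q\cdot X_a=|q|^2t_a/2$ and $q\cdot Y_a=|q|^2(t-t_a/2)$. So $|X_a-X_{a'}|\geq h/2$ if $t_a\neq t_{a'}$, while $X_a-X_{a'}=h(a-a')$ if $t_a=t_{a'}$. The same holds for the $Y_a$. In particular, no sphere can touch two others at once.

Suppose that $|X_a-Y_{a'}|\leq\eps$ at time $t$, and let $\bar t=(t_a+t_{a'})/2$. Since $q\cdot(X_a-Y_{a'})=|q|^2(\bar t-t)$, we have $|t-\bar t|\leq\eps$. If $t_a=t_{a'}$, then
\[
 X_a-Y_{a'}=h(a-a')+\eps\hat p+|t-t_a|\,p-(t-t_a)q,
\]
which forces $a=a'$ and $t=t_a$. Otherwise $t$ lies strictly between $t_a$ and $t_{a'}$. On that interval,
\[
 p\cdot(X_a-Y_{a'})=\eps|p|+h\,p\cdot(a-a')+|p|^2(t_{a'}-t_a)_+\ \in\ \eps|p|+h\Z .
\]
So the component of $X_a-Y_{a'}$ along $\hat p$ is constant and has absolute value at least $\eps$. The two spheres do not overlap, and they can only graze, at time $\bar t$.
\end{proof}

\subsection{The schedule}\label{sec:schedule}

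We first list the operations to be performed, and then choose the offsets. Packets will be kept in \emph{lanes}, which for now are only labels. A \emph{transfer} is one of the following operations, none of which changes the center:
\begin{itemize}
 \item moving a whole packet to another lane;
 \item a \emph{cut}, which moves to a new lane the part of a packet whose shape lies on one side of a hyperplane with normal in $\mathcal Z$;
 \item a \emph{merge}, which is the reverse of a cut.
\end{itemize}

At the start of $I'$, each lattice particle \emph{carries} a packet of shape $Q$, centered at the particle and placed in a lane of its own. Pieces will later be discarded. They remain packets and keep their velocity forever.

\paragraph{Routine transfers.}
Within $\tau/8$ of each time in $\tau(\Z+\frac12)$, transfer every packet to a new lane, with the following exception. If a particle jumps at time $t$, the lane that its packet enters at the first such time after $t-\theta$ is a \emph{tunnel}. The packet stays there until the routine transfer near $t+\tau/2$.

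\paragraph{Collisions.}
Suppose that two particles carrying shapes $E_1,E_2$ collide at time $t$. Take $b$ large, and let $Z$ be the set of $z\in\Z^d$ such that
\[
 T_1(z)\subseteq E_1,\qquad T_2(z)\subseteq E_2,\qquad T_3(z)\cup T_4(z)\subseteq Q .
\]
During $(t-\tau/4,t)$, cut the two packets along the hyperplanes of their respective grids. Discard everything except the tiles indexed by $Z$. For each $z\in Z$, transfer the two tiles of index $z$ to a new \emph{collision lane}, where they collide as in Lemma \ref{lem:collision}. During $(t,t+\tau/4)$, transfer each outgoing tile to a new lane. Then merge these tiles, by reversing a cutting procedure, into packets of shapes
\[
 E_i=\bigcup_{z\in Z}T_i(z),\qquad i=3,4 .
\]
These are carried by the outgoing particles.

\medskip
All shapes are finite unions of polytopes, so $|E_3|=|E_4|\to|E_1\cap E_2|$ as $b\to\infty$. There are finitely many collisions. Choosing the integers $b$ one after another, we make every carried shape have volume at least $1-1/V$. We take $m$ divisible by all these integers.

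The centers of the packets that use a given lane sweep, while in it, a set of diameter less than $1/4$. We can therefore use Euclidean coordinates in each lane. The four velocities of a collision lane are pairwise non-parallel, because they are distinct and share a nonzero coordinate. Every other lane is used with a single velocity.

Give the transfers disjoint compact time intervals, in the required order. During its interval, the center of a transferred packet sweeps a segment of a road, called its \emph{stretch}. Distinct roads meet in finite sets. By taking short intervals around generic times, we make the stretches pairwise disjoint, and disjoint from all roads except their own.

\subsection{The choice of offsets and paths}

\begin{lem}\label{lem:directions}
There is a finite set $\Omega$ of unit vectors of rational direction such that:
\begin{enumerate}
 \item each $\omega\in\Omega$ is orthogonal to some $\zeta\in\mathcal Z$, and each $\zeta\in\mathcal Z$ to some $\omega\in\Omega$;
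 \item\label{it:generic} $\omega\notin\langle v,u\rangle$ whenever $\omega\in\Omega$, $v\in\mathcal V$ and $u\in\mathcal V\cup(\Omega\setminus\{\omega\})$;
 \item the additive group $G$ generated by $\Omega$ contains every $\hat p$.
\end{enumerate}
\end{lem}
\begin{proof}
We choose the vectors successively, each in some hyperplane $\zeta^\perp$. By \eqref{eq:odd}, $\langle v,u\rangle$ meets $\zeta^\perp$ in at most a line. So item \ref{it:generic} excludes only finitely many lines at each step. Since $d\geq3$, we can begin with one vector in each $\zeta^\perp$.

Given $(p,q)$ as in \eqref{eq:elementary}, identify $\mathbb C$ isometrically with the coordinate plane $\langle p,q\rangle$ through $x+iy\mapsto(xp+yq)/|p|$. This plane lies in some $\zeta^\perp$. The Gaussian integer $z=(2k+i)^2$ has integer modulus and is coprime to $\bar z$. Hence $1$, which corresponds to $\hat p$, is an integer combination of the unit vectors in the directions of $z$, $iz$, $\bar z$ and $i\bar z$. For large $k$ these are pairwise non-parallel and avoid the excluded lines. Add them to $\Omega$.
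\end{proof}

The group $G$ contains $\Z^d$. Since $d\geq3$, it contains a vector outside all the subspaces $\langle v,u\rangle$ with $v\in\mathcal V$ and $u\in\mathcal V\cup\Omega$. Give the lanes widely spaced integer multiples of this vector as offsets. A collision lane has two offsets, $c$ and $c+\hat p$. We obtain:
\begin{itemize}
 \item[(S1)] Offsets of different lanes are separated modulo each of these subspaces.
\end{itemize}

Next we decompose each transfer into shifts. Let it take a packet of velocity $v$ from the offset $c$ to the offset $c'$, and write $c'-c=\sum_{\omega\in\Omega}k_\omega\omega$ with $k_\omega\in\Z$. Pick distinct $\omega',\omega''\in\Omega$. For a cut, take $\omega'$ parallel to the cutting hyperplane. For a merge, take $\omega''$ parallel to it. With integers $k'\gg k''\gg1$, change the offset successively by
\[
 k'\omega',\quad -k''\omega'',\quad k_\omega\omega\ \ (\omega\neq\omega',\omega''),\quad
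 (k_{\omega'}-k')\omega',\quad (k_{\omega''}+k'')\omega'' .
\]
Each nonzero term is performed as a \emph{run} of equal shifts, during which the offset stays on a line. The lines of the first and last runs pass through $c$ and $c'$. Their shifts are by elements of $\Omega$, not of $-\Omega$. We call the other runs \emph{inner}.

By item \ref{it:generic} of Lemma \ref{lem:directions}, the line of an inner run of direction $\omega$ is as far from the origin as we wish modulo $\langle v,\omega\rangle$. Treating the transfers one after another, we obtain:
\begin{itemize}
 \item[(S2)] The line of an inner run, with direction $\omega$ and packet velocity $v$, is separated modulo $\langle v,\omega\rangle$ from all lane offsets. It is also separated from the line of every other run with direction $\pm\omega$ and packet velocity parallel to $v$.
\end{itemize}

Number the shifts. Let the $j$-th one have vector $\omega_j\in\pm\Omega$, packet velocity $v_j$, time $t_j$ and path $\Gamma_j$. The $t_j$ must be distinct, in the right order, and interior to the intervals of their transfers.

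\begin{lem}\label{lem:paths}
For small $w$ and almost every choice of the $t_j$:
\begin{itemize}
 \item[(P1)] $\Gamma_j$ is injective on $I'$, and meets the union of the roads only at time $t_j$.
 \item[(P2)] For $j\neq k$, the images of $\Gamma_j$ and $\Gamma_k$ are disjoint, unless $v_j\parallel v_k$, $\omega_j=\pm\omega_k$ and $(v_j,\omega_j)\neq(v_k,\omega_k)$.
\end{itemize}
\end{lem}
\begin{proof}
For small $w$, the translates of a road by $s\omega_j$, $|s|\leq w|I'|$, are pairwise disjoint and miss the other roads parallel to it. This gives injectivity, and (P1) for the roads parallel to $v_j$.

The image of $\Gamma_j$ lies on a line of direction $u_j=v_j-w\omega_j$, and changing $t_j$ translates this line along $v_j$. If $v\in\mathcal V$ is not parallel to $v_j$, then $v_j\notin\langle u_j,v\rangle$ by Lemma \ref{lem:directions}. So the line meets a road of direction $v$ for only countably many $t_j$.

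Likewise, the lines of $\Gamma_j$ and $\Gamma_k$ meet only for a null set of $(t_j,t_k)$, unless $v_j,v_k\in\langle u_j,u_k\rangle$. In that case $u_j\neq u_k$ and $\langle v_j,\omega_j\rangle=\langle v_k,\omega_k\rangle$. By Lemma \ref{lem:directions}, this is the exception in (P2).
\end{proof}

It remains to describe the jumps. When a lattice particle jumps from $x$ to $x+\ell n$, we let the spheres of its packet jump by $\nu_n\eps\,n/|n|$, where $\nu_n=\lfloor\ell|n|/\eps\rfloor$. This is the same as jumping by $\ell n$ and then running late by
\[
 \vartheta_n=\frac{\ell|n|-\nu_n\eps}{V|n|}=O(\eps).
\]
Accordingly, a packet carried by a particle of grade $\gamma$ does everything with the delay $\sum_n\gamma_n\vartheta_n=O(\eps)$. A discarded piece keeps the delay it had, and runners have the delay of the packet they shift. Colliding particles have equal grades, so Lemma \ref{lem:collision} still applies. Delays do not change the lines in space along which the spheres travel.

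This defines a \emph{process}: a family of trajectories on $I'$, with jumps. For each tunnel, consider the lines along which its spheres travel. With
\[
 \kappa=V^{-1/2},
\]
the \emph{zone} of the tunnel is the part of these lines that projects onto the segment from $x-\kappa n/|n|$ to $x+\ell n$, lengthened by $dmh$ at both ends. Since $(\theta-2\tau)V|n|>2\kappa$, the zone stays away from the stretches where the packet enters and leaves the tunnel.

\subsection{Encounters}

Consider the symmetric set of times
\[
 \mathcal B=\bigcup_{j=1}^{9V}\ \bigcup_{l=-3m}^{3m}\{s\in\R:\ |js-2hl|\leq6\eps\}.
\]
Its Lebesgue measure satisfies
\begin{equation}\label{eq:bad}
 |\mathcal B|\leq Cm\eps\log V .
\end{equation}
It is essential that this constant does not depend on the lattice gas or on the schedule.

\begin{lem}\label{lem:encounters}
For large $N$ the process has the following properties.
\begin{enumerate}
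 \item\label{it:times} If the position of a sphere at time $t$ is within $\eps$ of the position of a sphere at time $t'$, then $t-t'\in\mathcal B$.
 \item\label{it:zone} Only the spheres of a tunnel come within $\eps$ of its zone.
 \item\label{it:weak} Except for the jumps, the process is a weak motion.
\end{enumerate}
\end{lem}
\begin{proof}
Call a sphere \emph{parked} if it is not a runner and its packet is not being transferred. Every other sphere \emph{belongs to a run}. A runner belongs to the run of its shift. A sphere under transfer belongs to the run in progress; while waiting, it belongs to the runs of the adjacent shifts of that transfer. A sphere that belongs to a run with line $c+\R\omega$ lies in $\eps c+h\Z^d+\langle v,\omega\rangle$.

Take two positions as in item \ref{it:times}. We use \eqref{eq:separation} repeatedly, together with the fact that disjoint roads, stretches and paths are at a positive distance independent of $N$.

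\emph{Both spheres are parked.} By (S1) they are in the same lane. Either it is a collision lane, or they have the same center and delay. For a tunnel, this holds because the parts before and after the jump are far apart. Let $\zeta$ be a coordinate vector, orthogonal to $p$ and $q$ in the case of a collision lane.

\emph{Exactly one sphere is parked.} By (P1) and the choice of the stretches, both positions are near the stretch of the other sphere's transfer, and the two packets use the same road. By (S1) and (S2), either the run is the first one and the lane is the source of the transfer, or the run is the last one and the lane is its target. So the two spheres have the same center and delay, and the offset of the parked one lies on the line of the run. Let $\zeta\in\mathcal Z$ be orthogonal to that line.

\emph{Neither sphere is parked.} Suppose first that they are runners of different shifts $j$ and $k$. Then we are in the exceptional case of (P2), so their runs are different. By (S1) and (S2), both runs are first or last runs at the same lane. Their shifts then lie in $\Omega$, so $\omega_j=\omega_k$. Parallel velocities in one lane are equal, so $v_j=v_k$. This is a contradiction. In the remaining situations, (P1) and the disjointness of the stretches show that the spheres are involved in the same transfer and that $t-t'=o(1)$. Hence they belong to a common run. Let $\zeta\in\mathcal Z$ be orthogonal to its line.

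In all three cases, the two positions $y,y'$ satisfy, in local coordinates,
\[
 \zeta\cdot(y-y')=(t-t')\,\zeta\cdot v+h\,\zeta\cdot(a-a')
\]
for some $v\in\mathcal V$ and $a,a'\in\Z^d\cap mQ$. The left-hand side is at most $3\eps$ in absolute value, and $|\zeta\cdot(a-a')|\leq3m$. By \eqref{eq:odd}, $t-t'\in\mathcal B$.

For item \ref{it:zone}, repeat the first two cases with a point of the zone in place of a parked sphere. The runs that enter and leave the tunnel are excluded because the zone stays away from their stretches.

For item \ref{it:weak}, take distinct spheres and $t=t'$. In the first case they must be in a collision lane, and Lemma \ref{lem:collision} applies. In the other two cases they must be in the same row of the run. In the second case this is impossible: the transfer would be a cut or a merge, and the rows are parallel to the hyperplane that separates the two shapes. In the third case their contact is one of those prescribed by the shift.
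\end{proof}

\subsection{Superposition}\label{sec:superposition}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We superpose $M$ time translates of the process, where
\[
 M=1\quad\text{if }F=0,\qquad M=\Big\lfloor\frac{\kappa}{m\eps}\Big\rfloor\quad\text{otherwise}.
\]
Choose $m$, divisible by the integers $b$ of Section \ref{sec:schedule}, so that
\begin{equation}\label{eq:count}
 MPm^d=\big(1-V^{-1/4}+o(1)\big)N .
\end{equation}
If $F=0$, then $m^d$ is comparable to $N$. Otherwise $m^{d-1}$ is comparable to $N\eps$, which tends to infinity by hypothesis. In both cases $m\to\infty$, and $m\eps\to0$ because $N\eps^d\to0$. So we can choose $h$ as in \eqref{eq:scales}.

\emph{The translates.} By \eqref{eq:bad}, for large $V$,
\[
 (M-1)|\mathcal B|\leq C\kappa\log V<V^{-1/4}.
\]
We can therefore choose $s_1,\dots,s_M\in[0,V^{-1/4}]$, one at a time, with $s_i-s_j\notin\mathcal B$ for $i\neq j$. Take the copies of the process delayed by $s_1,\dots,s_M$. They are all defined on a neighborhood of $I$. By Lemma \ref{lem:encounters}, spheres of different copies never touch.

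\emph{Removing the jumps.} Consider a tunnel with a jump from $x$ to $x+\ell n$. On each of its lines, place $\nu_n$ spheres at rest, at mutual distances greater than $\eps$, over the segment $[x,x+\ell n]$. Distinct lines are at least a constant times $h$ apart.

At most $mM$ spheres travel along a given line. They all have velocity $Vn$ and mutual distances greater than $\eps$. Instead of making them jump, let them run into the resting spheres. By Lemma \ref{lem:rods}, each one emerges advanced by $\nu_n\eps$, exactly as if it had jumped. The resting spheres retreat by at most $mM\eps\leq\kappa$.

So all the new collisions take place in the zone, which no other sphere approaches, and nothing changes outside the zone. Doing this for every tunnel gives a weak motion on a neighborhood of $I$.

\emph{The number of spheres.} The packets contain $MPm^d$ spheres, and there are $O(Mm^{d-1})=o(N)$ runners. If $F\neq0$, there are at most $CP/V$ tunnels. Each has at most $3d\,m^{d-1}$ lines, because the entries of the integer vector $2n$ are at most $3$ in absolute value. Hence the number of resting spheres is at most
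\[
 \frac{CPm^{d-1}}{V\eps}\leq\frac{C}{V\kappa}\,MPm^d=CV^{-1/2}MPm^d .
\]
By \eqref{eq:count}, the total is less than $N$ when $V$, and then $N$, are large. Put the missing spheres at rest in a fixed closed ball that avoids all roads and paths. They fit because $N\eps^d\to0$.

\emph{The estimates.} Fix $t\in I$. Disregard the runners, the resting spheres and the discarded packets. In the $i$-th copy, also disregard the packets in tunnels, and those carried by particles that collide within $\tau/4$ of time $t-s_i$. By Lemma \ref{lem:gas} and \eqref{eq:count}, we have disregarded a fraction $o_V(1)+o(1)$ of the spheres.

In the $i$-th copy, every remaining lattice particle is represented by between $(1-1/V)m^d$ and $m^d$ spheres. They have its velocity at time $t-s_i$, and lie within $o(1)$ of its position. Lemma \ref{lem:gas} therefore gives
\[
 \sup_{t\in I}\mathbf d(\mu^N_t,\mu_t)\leq o_V(1)+o(1).
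\]
The packets of each copy start with the mean energy of the lattice gas. The runners contribute $o(1)$ to the mean energy, and the resting spheres contribute nothing. Energy is conserved, so $|A(\mu^N)-A(\mu)|\leq o_V(1)+o(1)$.

If $F=0$, there are no tunnels and $M=1$. The number of shifts and of collision lanes does not depend on $N$. Each accounts for at most $m^d$ non-grazing contacts, with bounded $\lambda$. So $J_N=O(1)$.

Finally, apply Lemma \ref{lem:perturb} on an interval slightly larger than $I$, to replace the weak motion by a motion. The estimates persist. For the uniform one, note that at any given time only a fraction $o_V(1)+o(1)$ of the spheres change velocity. Taking $V$ large, and then $N$ large, completes the proof.
\end{proof}

\appendix

\section{Previous results}

\subsection{Almost every initial datum generates a motion}

\begin{thm}[Alexander \cite{alexander}; see also {\cite[\S4.2]{cip}}]\label{thm:alexander}
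Fix $N$ and $\eps<1/2$. Lebesgue-almost every initial datum in $(\T^d\times\R^d)^N$ with $|x_i-x_j|>\eps$ for $i\neq j$ generates a motion, in the sense of Definition \ref{def:motion}, on every compact time interval.
\end{thm}

\subsection{Spheres on a line}

The following is the classical reduction of hard rods to free particles; see \cite{bds}.

\begin{lem}\label{lem:rods}
Let finitely many spheres have their centers on a line, at mutual distances greater than $\eps$. Suppose that some are at rest, and that the others approach them from one side with a common velocity along the line. They generate a motion. If names are exchanged at each collision, then each moving sphere hits each resting sphere exactly once. This advances the former by $\eps$ and moves the latter back by $\eps$.
\end{lem}
\begin{proof}
Subtract $i\eps$ from the coordinate of the $i$-th sphere in the order of the line. We obtain point particles that exchange velocities when they meet, that is, free particles up to their names. There are only two velocities, and particles with the same velocity never meet, so all collisions are binary. When two particles cross, their ranks change by $+1$ and $-1$, which gives the displacements.
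\end{proof}

\end{document}
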